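# The Trade-Off between Delay Range and Decision Variables for Linearly Parameterized Lyapunov–Krasovskii Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability criteria for discrete-time systems with time-varying delay are ranked by the delay range they certify and by their number of decision variables. This letter relates the two in the worst case, as the state dimension $n$ grows. It treats every Lyapunov–Krasovskii functional (LKF) drawn from a linear space that is fixed before the system is known. The basis may consist of arbitrary functions of a fixed finite window of states and delays. For systems that are stable under all bounded delays with gain margin $\Gamma\ge2$, certifying an interval of $m\ge2$ delays takes $n^{\Theta(1+\log m/\log\Gamma)}$ variables. An explicit linear matrix inequality (LMI) attains the upper bound. If the space is invariant under signed permutations of the state coordinates, fewer than $\binom n4$ variables cannot guarantee $4(\Gamma+1)^2$ delays, whereas $n^2+n$ variables guarantee any number below $\Gamma^2$. If the margin is assumed only on a fixed finite delay range, however long, even two delays require $n^{\Omega(\log n)}$ variables, and $n^{\Omega(\sqrt n)}$ under the same invariance. No complexity-theoretic hypothesis is used.

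**Keywords:** Discrete-time systems, Lyapunov–Krasovskii functional, Number of decision variables, Sign-rank, Time-varying delay

## I. Introduction

Criteria for discrete-time systems with time-varying delay are usually compared through the maximal admissible upper bound (MAUB) on the delay and the number of decision variables (NDVs). Echakroune, Tissir and Belamfedel Alaoui [1] add second-order differences to the matrix-separation method of [2] and arrive at $187n^2+16n$ variables. Every competitor in their tables also has a count quadratic in $n$, with leading coefficients between $39.5$ and $1280.5$. Such comparisons leave the underlying question open: how many variables does a given delay range require, when the LKF and the summation inequalities are chosen as well as possible?

Earlier results concern particular classes of functionals. General quadratic delay-dependent LKFs are equivalent to switched quadratic Lyapunov functions [3]. For a constant delay, the Legendre hierarchy is asymptotically exact [4]. For switched systems, sums of squares approximate the joint spectral radius with a guarantee depending on the degree [5].

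The closest negative results are [6], [7]. They show that no fixed polynomial degree or number of pieces suffices for all stable switched systems, using examples that approach the stability boundary. Degree bounds for nonlinear systems appear in [8]. To our knowledge, none of this work bounds the size of an arbitrary space of functionals when the margin is fixed and large.

We call a linear space of LKFs a *template*. The contributions are as follows. The lower bounds hold for large $n$, with the delay bounds and the window of the LKF fixed.

1. An LMI with $O(n^{2p})$ variables certifies every interval of $m<\Gamma^{2p}$ delays, for every system with delay-independent gain margin $\Gamma$ (Theorem 1).
2. Among templates invariant under signed permutations, which include that of [1], this range is optimal up to a factor depending only on $p$, unless $\binom n{2p+2}$ variables are used (Theorem 2).
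3. Among all templates, the optimal exponent of $n$ is $\Theta(1+\log m/\log\Gamma)$ for $\Gamma\ge2$ (Theorem 3).
4. If the margin holds only on a finite delay range, no template of polynomial size suffices (Theorem 4).

The lower bounds use Forster's sign-rank theorem [9] and the inner-product protocol of Aaronson and Wigderson [10], in the vector form and with the codes of [11], [12]. They also use symmetrization [13], the principle that small symmetric formulations have low degree (compare [14]), sparse parity systems [15], and Fourier analysis of consistency tests [16]. The new step is to realize these objects as exact trajectories of robustly stable systems with a single delay.

**Notation.** We write $[N]=\{1,\dots,N\}$. The symbols $|\cdot|$, $\circ$ and $e_i$ denote the Euclidean norm, the entrywise product and the $i$th unit vector. A form is a homogeneous polynomial, and SOS means a sum of squares of polynomials.

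## II. Preliminaries and problem formulation

Consider
$$x(\kappa+1)=Bx(\kappa)+B_dx(\kappa-d(\kappa)),\qquad 1\le d_l\le d(\kappa)\le d_u, \tag{1}$$
where $x(\kappa)\in\mathbb R^n$ and the initial function is arbitrary. Put $m=d_u-d_l+1$ and assume $m\ge2$. *Stable* means exponentially stable, uniformly over the admissible delay sequences.

For $\Gamma>1$, let $\mathcal S_n(\Gamma,h)$ be the set of pairs $(B,B_d)$ such that $(B,\gamma B_d)$ is stable on the delay interval $[1,h]$ for every $\gamma\in[0,\Gamma]$. Let $\mathcal S_n(\Gamma,\infty)=\bigcap_h\mathcal S_n(\Gamma,h)$. These classes are invariant under linear changes of coordinates.

Fix an integer $H\ge d_u$ and put $L=4H$. The *window* at time $\kappa$ is
$$w(\kappa)=\big(x(\kappa+i),\,d(\kappa+i)\big)_{|i|\le H}.$$

**Definition 1.** A real function $V$ of the window is a *certificate* for (1) if, along every solution and from $H$ steps after the initial time,
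$$V(w(\kappa+1))\le V(w(\kappa)),\quad\text{with strict inequality when }x(\kappa)\neq0. \tag{2}$$
A *template* is a finite-dimensional linear space $\mathcal V$ of functions of the window. It *covers* a class if it contains a certificate for each member. It is *symmetric* if it is invariant under applying one signed permutation matrix to all states in the window.

Let $D_n(\Gamma,h)$ be the least dimension of a template that covers $\mathcal S_n(\Gamma,h)$ on $[d_l,d_u]$, or $\infty$ if there is none. Let $D^{\rm s}_n(\Gamma,h)$ be the same quantity for symmetric templates. Our objective is to estimate these numbers.

**Remark 1.** Definition 1 requires no continuity, homogeneity or positivity. It allows multiple sums, higher-order differences, delay-dependent weights and nonpolynomial terms. Since (2) concerns the true forward difference, lower bounds on $D_n$ hold whatever summation inequalities and slack matrices are used.

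The LKF of [1] lies in a symmetric template of dimension at most $68n^2+13n$. We do not use Theorem 1 of [1]. Its proof advances $x(\kappa-d(\kappa))$ to $x(\kappa+1-d(\kappa))$, which in general requires $d(\kappa+1)=d(\kappa)$.

**Lemma 1 ([9]).** A real matrix whose entrywise signs form a Hadamard matrix of order $N$ has rank at least $\sqrt N$.

A *multiplication code* with parameters $(a,\ell)$ consists of a finite field $\mathbb F$ of characteristic two, finite sets $R\subset E$ with $|R|=a$ and $|E|>\ell$, and subspaces $\mathcal A,\mathcal Z\subset\mathbb F^E$ such that:

- restriction $\mathcal A\to\mathbb F^R$ is bijective;
- the pointwise product of two elements of $\mathcal A$ lies in $\mathcal Z$;
- every nonzero element of $\mathcal Z$ has at most $\ell$ zeros.

The last property gives $|\mathcal Z|\le|\mathbb F|^{\ell+1}$.

**Lemma 2.** Multiplication codes exist in the following cases:

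(a) $a\ge2$, $\ell=2a-2$, and $E=\mathbb F$ with $|\mathbb F|>\ell$;

(b) $a=16^i$ with $i\ge0$, $\ell=6a$, $|E|=12a$, and $|\mathbb F|=256$.

*Proof.* For (a), take the polynomials of degree at most $a-1$ and $2a-2$.

For (b), the Garcia–Stichtenoth tower [17] supplies a function field over $\mathbb F_{256}$ of genus less than $a$ with at least $15a$ rational places. For $a=1$, use the rational function field. Choose $12a$ of these places as $E$, a subset $R$ of size $a$, and a further place $O$. By Riemann–Roch, evaluation maps $\mathcal L(3aO)$ onto $\mathbb F^R$. Let $\mathcal A$ be the evaluations on $E$ of a subspace mapped bijectively, and let $\mathcal Z$ be the evaluations of $\mathcal L(6aO)$. ∎

Let $\chi$ be a nontrivial additive character of $\mathbb F$. Then $\omega(z)=\chi(\sum_{r\in R}z(r))$ is a nontrivial $\pm1$-valued character of $\mathcal Z$. For $\alpha,\beta\in\mathcal A^b$, put $\alpha\cdot\beta=\sum_i\alpha_i\beta_i\in\mathcal Z$.

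**Lemma 3.** Suppose that $V_\alpha\in\mathcal V$ and windows $w_\beta^\pm$, indexed by $\alpha,\beta\in\mathcal A^b$, satisfy
$$\operatorname{sign}\big(V_\alpha(w^+_\beta)-V_\alpha(w^-_\beta)\big)=\omega(\alpha\cdot\beta).$$
Then $\dim\mathcal V\ge|\mathbb F|^{ab/2}$.

*Proof.* The matrix of differences has rank at most $\dim\mathcal V$. Its signs form the character table of $\mathbb F^{ab}$, so Lemma 1 applies. ∎

A *storage map* assigns a window $w[Y]$ to each $Y\in\mathbb R^{N\times M}$, with three properties:

- the delays in $w[Y]$ do not depend on $Y$;
- the states vanish outside $N$ fixed disjoint blocks of $L$ coordinates;
- the content of block $i$ over the window is a linear function of row $i$ of $Y$, and this function is the same for every $i$.

For invertible $T\in\mathbb R^{N\times N}$, the change of coordinates acting as $T\otimes I_L$ on the blocks therefore sends $w[Y]$ to $w[TY]$.

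**Lemma 4.** Let $\mathcal V$ be symmetric with $\dim\mathcal V<\binom nk$, where $k\le n/2$. For every $V\in\mathcal V$, storage map and $Y$, the function $\sigma\mapsto V(w[\operatorname{diag}(\sigma)Y])$ on $\{\pm1\}^N$ is a polynomial of degree less than $k$.

*Proof.* Under sign changes $\tau\in\{\pm1\}^n$, the template splits as $\bigoplus_{I\subset[n]}\mathcal V_I$, where $\tau$ acts on $\mathcal V_I$ by $\prod_{j\in I}\tau_j$. By permutation invariance, $\dim\mathcal V_I$ depends only on $|I|$. Hence $\mathcal V_I\ne0$ forces $|I|<k$ or $n-|I|<k$.

The sign change induced by $\sigma$ flips an even number of coordinates, because $L$ is even. So $I$ and its complement give the same monomial in $\sigma$, and this monomial has degree less than $k$. ∎

## III. Main results

### A. A Stability Criterion with a Guaranteed Delay Range

We first turn the gain margin into a summability property. The invariant-body argument follows Protasov [18].

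**Lemma 5.** Let $(B,B_d)\in\mathcal S_n(\Gamma,\infty)$ and $0<\gamma<\Gamma$. Then $\sum_A\|A\|<\infty$, where $A$ runs over the products given by all finite words in $B$ and $\gamma B_d$.

*Proof.* Stability at gain zero makes $B$ Schur. Put
$$G_j=B^jB_d,\qquad s_k=\sum_{j_1,\dots,j_k\ge0}\|G_{j_1}\cdots G_{j_k}\|.$$
By submultiplicativity, $r=\lim s_k^{1/k}$ exists and $s_k\ge r^k$. It suffices to prove $\Gamma r\le1$. Suppose that $\Gamma r>1$.

For a centrally symmetric compact convex set $K$, let $\mathcal TK=\sum_jG_jK$ be the Minkowski sum. This operator is additive and continuous in the Hausdorff metric. With $U$ the unit ball and $t>r$, the set $K_t=\sum_{k\ge0}t^{-k}\mathcal T^kU$ satisfies $\mathcal TK_t+tU=tK_t$.

Summing the support function of $K_t$ at $e_1,\dots,e_n$ shows that its radius is at least $n^{-1}\sum_k(r/t)^k$. This diverges as $t\downarrow r$. Normalize the radius to one and pass to a convergent subsequence. The limit is a set $K\ne\{0\}$ with $\mathcal TK=rK$.

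Let $u$ be a periodic sequence in $K$ that contains, consecutively, every $J$-tuple from a finite $1/J$-net of $K$. Define
$$x(\kappa+1)=\Gamma\sum_{j\ge0}G_ju(\kappa-j).$$
The values of $x$ lie in $\Gamma rK$ and become dense there as $J\to\infty$. Since $K$ lies in the relative interior of $\Gamma rK$, their convex hull contains $K$ for large $J$.

Let $h$ be the period. Each $u(\kappa)$ is then a convex combination of $x(\kappa-1),\dots,x(\kappa-h)$, and $x(\kappa+1)=Bx(\kappa)+\Gamma B_du(\kappa)$. Draw independent delays with these convex weights as probabilities. The mean of the resulting solution is the nonzero periodic sequence $x$. This contradicts stability on $[1,h]$. ∎

**Theorem 1.** Let $p\ge1$ be an integer. System (1) is stable if there are SOS forms $P,Q$ of degree $2p$ on $\mathbb R^n$ such that
$$P(x)-P(Bx+B_dy)-mQ(x)+Q(y)-\sum_ix_i^{2p}\quad\text{is SOS in }(x,y). \tag{3}$$
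If $m<\Gamma^{2p}$, this condition is feasible for every member of $\mathcal S_n(\Gamma,\infty)$, and
$$D_n(\Gamma,\infty)\le D_n^{\rm s}(\Gamma,\infty)\le2\binom{n+2p-1}{2p}. \tag{4}$$

*Proof.* Take
$$V(\kappa)=P(x(\kappa))+\sum_{j=d_l}^{d_u}\sum_{i=\kappa-j}^{\kappa-1}Q(x(i)). \tag{5}$$
Then $V\ge0$, and (3) gives $\Delta V(\kappa)\le-\sum_ix_i(\kappa)^{2p}$. Thus $\sum_\kappa|x(\kappa)|^{2p}$ is bounded uniformly over delay sequences and unit initial functions. By linearity and time invariance, this implies exponential stability. The functionals (5), with $P,Q$ arbitrary forms of degree $2p$, make up a symmetric template of dimension at most that in (4).

For feasibility, put $\gamma=m^{1/(2p)}<\Gamma$, $A_0=B$ and $A_1=\gamma B_d$. By Lemma 5, the sum $\pi(v)=\sum_A|A^\top v|$ over all words, including the empty one, is finite. It satisfies
$$\pi(v)=|v|+\pi(A_0^\top v)+\pi(A_1^\top v).$$
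Define $f_v(x)=(v^\top x)^{2p}/\pi(v)^{2p-1}$, with $f_0=0$. Hölder's inequality gives
$$f_{A_0^\top v}(x)+f_{A_1^\top v}(z)-f_v(A_0x+A_1z)\ge0. \tag{6}$$
The left side is a nonnegative form in at most two variables, evaluated at $v^\top A_0x$ and $v^\top A_1z$. It is therefore SOS.

Let $v$ run, with multiplicity, over all vectors $A^\top e_i$. Set $P=\sum_vf_v$ and $P_j=\sum_vf_{A_j^\top v}$ for $j=0,1$. These series converge because $f_v(x)\le|v||x|^{2p}$. Moreover,
$$P=P_0+P_1+\sum_if_{e_i}.$$

Take $Q=P_1/m$ and sum (6) with $z=y/\gamma$. The SOS cone is closed, so
$$P(x)-P(Bx+B_dy)-mQ(x)+Q(y)-\sum_if_{e_i}(x)$$
is SOS. Multiplying $P$ and $Q$ by $\max_i\pi(e_i)^{2p-1}$ gives (3). ∎

**Remark 2.** With Gram matrices, (3) is an LMI in $O(n^{2p})$ variables, a count independent of the delay bounds. For $p=1$, (5) is the classical functional with $n^2+n$ variables. Its double sum is of the type weighted by $Q_3$ in [1].

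### B. Lower Bounds under a Delay-Independent Margin

The next lemma uses the delay to copy selected entries of a stored signal.

**Lemma 6.** Let $q>\Gamma$, $1\le M\le m/2$ and $n\ge8H(N+2)$. Suppose that $\mathcal V$ covers $\mathcal S_n(\Gamma,\infty)$. Then there is a storage map on $\mathbb R^{N\times M}$ with the following property. For each $v\in\mathbb R^N$, some $V_v\in\mathcal V$ satisfies
$$V_v(w[Y'])<V_v(w[Y])$$
whenever $Y\neq0$ and every nonzero entry of $qY'$ and of $qv^\top Y'$ occurs in $v^\top Y$.

*Proof.* Put $W=(N+2)L$ and $\tau_i=(i+1)L-d_l-M$ for $i\in[N+1]$. Then $0\le\tau_i<W$. Consider the scalar signals
$$s(\kappa+1)=\frac1q\,s(\kappa-\tau_{N+1}-d(\kappa)),\qquad y(\kappa+1)=\frac1q\sum_{i=1}^Ns(\kappa-\tau_i-d(\kappa)). \tag{7}$$
Take the last $W$ values of each signal as the state, and pad to dimension $n$ with zero dynamics. This gives a system of the form (1).

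At any gain $\gamma\le\Gamma$, the first equation contracts the maximum of $|s|$ over a bounded past by $\gamma/q<1$. The signal $y$ is not fed back. Hence the system belongs to $\mathcal S_n(\Gamma,\infty)$.

Put $\eta(\kappa)=d_l+M-1-d(\kappa-1)$. Since $m\ge2M$, it can be any integer in $[-M,M-1]$. In the equation for $s(\kappa)$ or $y(\kappa)$, the term with index $i$ reads
$$s\big(\kappa-(i+1)L+\eta(\kappa)\big).$$

Start at time $M$ from the past
$$s(t)=(v^\top Y)_t,\qquad y\big((i+1)L-W+t\big)=Y_{it}\qquad(i\in[N],\ t\in[M]),$$
with all other past values zero. Write $Z'=\operatorname{col}\{Y',v^\top Y'\}$. By hypothesis, for each $i\in[N+1]$ and $t\in[M]$ there is $\iota\in\{0,\dots,M\}$ with $s(\iota)=qZ'_{it}$. Choose $\eta((i+1)L+t)=\iota-t$, and put $\eta=0$ at all other times.

At time $(i+1)L+t$, term $i$ reads $s(\iota)$, and any other term $i'$ reads $s((i-i')L+\iota)=0$. At all other times up to $W+L+H$, every term reads zero. The solution therefore writes the initial pattern for $Y'$, shifted by $W$. The old pattern has left the state by time $W+M$.

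At time $L+j$, with $|j|\le H$, entry $(i,t)$ of $Z=\operatorname{col}\{Y,v^\top Y\}$ has age $(N+2-i)L+j-t$. Let block $i$ consist of the coordinates with ages $(N+2-i)L+r$, where $-2H\le r<2H$. These are taken from $y$ for $i\le N$ and from $s$ for $i=N+1$. The delay equals $d_l+M-1$ throughout the windows at times $L$ and $W+L$. These two windows are thus the images of $Z$ and $Z'$ under one storage map, which does not depend on $v$.

Finally, change coordinates by subtracting $\sum_iv_i\cdot(\text{block }i)$ from block $N+1$. The two windows now store $\operatorname{col}\{Y,0\}$ and $\operatorname{col}\{Y',0\}$. Call them $w[Y]$ and $w[Y']$, and let $V_v\in\mathcal V$ be a certificate for the transformed system. Since $x(L)\ne0$, the claim follows from (2). ∎

**Theorem 2.** Let $\Gamma>1$, $q=\lfloor\Gamma\rfloor+1$ and $p\ge1$. Suppose that $m\ge(8q)^{2p}$, or that $p=1$ and $m\ge4q^2$. Then, for $n\ge8Hm^2$,
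$$D_n^{\rm s}(\Gamma,\infty)\ge\binom n{2p+2}.$$

*Proof.* Suppose that a smaller symmetric template covers the class. Put $K=\lceil(p+1)(\mathrm eq)^{2p}\rceil$ in the first case and $K=q^2$ in the second. In both cases $M=2pK\le m/2$. In the first case this follows from $4p(p+1)\le8^p$ and $8\mathrm e^2<60$.

Split $N=pqM$ rows into $pK$ groups of size $2pq$, indexed by $(j,l)\in[p]\times[K]$. Let the columns of $Y_0$ be the indicator vectors of the groups and their negatives. Since $N+2\le m^2$, Lemma 6 applies with $v=\frac12(1,\dots,1)^\top$.

For $\sigma\in\{\pm1\}^N$, let $z_{jl}$ be half the sum of $\sigma$ over group $(j,l)$. It can be any integer in $[-pq,pq]$. The entries of $v^\top\operatorname{diag}(\sigma)Y_0$ are the numbers $\pm z_{jl}$.

By Lemma 4, $V_v(w[\operatorname{diag}(\sigma)Y_0])$ has degree at most $2p+1$ in $\sigma$. Averaging over permutations within groups gives a polynomial of at most that degree in $z$ [13]. Averaging also over sign changes of the $z_{jl}$ gives a polynomial $F(t)$ of degree at most $p$ in the variables $t_{jl}=z_{jl}^2$.

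Call an attainable $t$ *small* if all its entries lie in $X=\{0^2,1^2,\dots,p^2\}$. Call it *rich* if, for every $j\in[p]$, some $t_{jl}$ equals $(jq)^2$. Lemma 6 gives
$$F(t')<F(t)\qquad\text{for small }t'\text{ and rich }t. \tag{8}$$
In the second case, $F$ is affine and the small vector $(1,\dots,1)$ is the average of the rich vectors $q^2e_l$. This contradicts (8).

In the first case, we construct distributions on small and on rich vectors with equal moments up to degree $p$. Fix $j$ and put $T=(jq)^2$. Lagrange interpolation gives a signed measure $c$ on $X$ with the same moments as the point mass $\delta_T$, up to degree $p$. Its total variation $C$ satisfies
$$1\le C\le(pq)^{2p}\sum_{i=-p}^p\frac1{(p-i)!\,(p+i)!}=\frac{(2pq)^{2p}}{(2p)!}\le(\mathrm eq)^{2p}.$$
Hence the probability measures
$$\nu_-=\frac{c+|c|}{1+C},\qquad \nu_+=\frac{\delta_T+|c|}{1+C}$$
have equal moments up to degree $p$, and $\nu_-$ is supported on $X$.

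Let $\mu_k$ be the law on $\mathbb R^K$ in which $k$ uniformly chosen coordinates equal $T$ and the others are independent with law $|c|/C$. Then
$$\nu_+^{\otimes K}=\sum_k\lambda_k\mu_k,\qquad\lambda_k=\lambda_0\binom KkC^{-k}.$$
Each moment of $\mu_k$ of degree at most $p$ is a polynomial in $k$ of degree at most $p$. Subtracting
$$\lambda_0\sum_{k=0}^{p+1}(-1)^k\binom{p+1}k\mu_k$$
therefore preserves these moments, including the total mass, and removes $\mu_0$. The other weights stay nonnegative, because $K\ge(p+1)C$ gives $\binom Kk\ge C^k\binom{p+1}k$.

The resulting law matches $\nu_-^{\otimes K}$ up to degree $p$, and it always has a coordinate equal to $T$. Taking products over $j$ gives the two distributions. They assign the same mean to $F$, contradicting (8). ∎

**Remark 3.** For $(8q)^{2p}\le m<\Gamma^{2p+2}$, Theorems 1 and 2 determine $D_n^{\rm s}(\Gamma,\infty)$ within a factor $2+o(1)$. They also limit what augmentation can achieve. For large $n$, no symmetric template with $O(n^2)$ variables guarantees $4(\Gamma+1)^2$ delays, while the classical functional guarantees every $m<\Gamma^2$.

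We now remove the symmetry assumption.

**Theorem 3.** Fix $\Gamma\ge2$ and $d_l<d_u\le H$. Then
$$\max\Big\{1,\frac{\log m}{4000\log\Gamma}\Big\}\le\liminf_{n\to\infty}\frac{\log D_n(\Gamma,\infty)}{\log n}\le\limsup_{n\to\infty}\frac{\log D_n(\Gamma,\infty)}{\log n}\le2+\frac{\log m}{\log\Gamma}.$$
The lower limit is also at least $a/2$ for every integer $a\ge2$ with $m\ge(4a(\Gamma+1))^{2a}$.

*Proof.* The upper bound is (4) with the least admissible $p$. For the lower bounds, let $\mathcal V$ cover the class.

First use Lemma 6 with $M=1$, any $q>\Gamma$, and the largest admissible even $N$. Choose each pair $(v_{2i-1},v_{2i})$ to be $(q,0)$ or $(0,q)$. The linear map
$$V\mapsto\big(V(w[e_{2i-1}])-V(w[e_{2i}])\big)_{i\le N/2}$$
then meets every open orthant, so it is onto. Thus $\dim\mathcal V\ge N/2$, and the lower limit is at least one.

Next take a multiplication code and integers $u,k$ with
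$$|E|\ge u\ell,\qquad q:=u^k>\Gamma,\qquad m\ge\ell|\mathcal Z|. \tag{9}$$
We show that the lower limit is at least $a/(2k)$.

Choose sets $E_j\subset E$ of size $uj$ for $j\in[\ell]$. Index the rows by pairs $(r,\xi)\in E^k\times(\mathbb F^b)^k$, so that $N=|E|^k|\mathbb F|^{bk}$. For $\alpha\in\mathcal A^b$, let $v_\alpha$ be the indicator vector of the rows with $\xi_i=\alpha(r_i)$ for all $i$.

For $\beta\in\mathcal A^b$, define zero-one matrices $Y_\beta^\pm$ with $M=\ell|\mathcal Z|/2$ columns. The columns are indexed by pairs $(z,j)\in\mathcal Z\times[\ell]$ with $\omega(z)=\pm1$. An entry equals one exactly when
$$r\in E_j^k\quad\text{and}\quad\xi_i\cdot\beta(r_i)=z(r_i)\ \text{ for all }i\in[k].$$
Consequently,
$$(v_\alpha^\top Y_\beta^\pm)_{z,j}=\big|\{r\in E_j:\ z(r)=(\alpha\cdot\beta)(r)\}\big|^k.$$
This equals $qj^k$ if $z=\alpha\cdot\beta$. Otherwise it belongs to $\{0^k,1^k,\dots,\ell^k\}$.

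Let $Y$ be the matrix with superscript $\omega(\alpha\cdot\beta)$, and let $Y'$ be the other one. Then $v_\alpha^\top Y$ contains $qj^k$ for every $j\in[\ell]$. These numbers include all nonzero entries of $qY'$ and $qv_\alpha^\top Y'$. Lemmas 6 and 3 give $\dim\mathcal V\ge|\mathbb F|^{ab/2}$. For the largest $b$ with $8H(N+2)\le n$, we have $|\mathbb F|^{bk}=\Omega(n)$. This proves the exponent $a/(2k)$.

For the last assertion of the theorem, use Lemma 2(a) with $k=1$, $u=\lfloor\Gamma\rfloor+1$ and $u\ell\le|\mathbb F|<2u\ell$. Then $\ell|\mathcal Z|\le(4au)^{2a}$, so (9) holds.

For the uniform bound, the case $m<2^{60}$ follows from the exponent one. Otherwise use Lemma 2(b), with $a$ the largest power of $16$ such that $2^{60a}\le m$. Take $u=2$ and $k=\lfloor\log_2\Gamma\rfloor+1$. Condition (9) holds because $6a\cdot256^{6a+1}\le2^{60a}$. Finally, $a>(\log_2m)/960$ and $k\le2\log_2\Gamma$ give the stated constant. ∎

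### C. Lower Bounds under a Delay-Dependent Margin

When the margin is known only on a finite range, no polynomial count suffices.

**Theorem 4.** Fix $\Gamma>1$, $d_l<d_u\le H$ and a finite $h\ge d_u$. There is $c_0>0$ such that, for all large $n$,
$$D_n(\Gamma,h)\ge n^{c_0\log n},\qquad D_n^{\rm s}(\Gamma,h)\ge n^{c_0\sqrt n}.$$

The proof uses a loop whose signs are selected by the delay. Given maps $j_1,j_2,j_3:[N]\to[J]$, let $\mathcal G\subset\{\pm1\}^N$ be the group of vectors
$$g_i=\delta_1(j_1(i))\,\delta_2(j_2(i))\,\delta_3(j_3(i)),\qquad\delta_1,\delta_2,\delta_3:[J]\to\{\pm1\}.$$
We call $i\in[N]$ a *channel*, and put $\epsilon=\frac12(\Gamma(h+1))^{-6}$.

**Lemma 7.** Let $c\in\mathbb R^N$ satisfy $|c^\top g|\le\epsilon$ on $\mathcal G$, and let $n\ge24HN(J+1)$. There are a system in $\mathcal S_n(\Gamma,h)$ and a storage map on $\mathbb R^N$ such that every certificate for the system satisfies $V(w[g])<V(w[y])$ whenever $g\in\mathcal G$ and
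$$c^\top(g'\circ y)=1\quad\text{for some }g'\in\mathcal G. \tag{10}$$

*Proof.* Let $S$ be the unit lag and put $T=(J+1)L$. For scalar signals, define
$$(\Theta f)(\kappa+1)=f(\kappa-d(\kappa))-f(\kappa-1-d(\kappa)),$$
$$\Xi_j=S^{T-jL-d_l-2}\,\Theta\,S^{jL},\qquad\Pi_i=\Xi_{j_3(i)}\Xi_{j_2(i)}\Xi_{j_1(i)}.$$
Consider the loop
$$o=\sum_ic_i\Pi_if_i,\qquad f_i=\Pi_io\quad(i\in[N]). \tag{11}$$
Realize each $\Xi_j$ by an input register holding $jL+1$ past values, one state for the output of $\Theta$, and an output register for the remaining lag. This takes at most $T$ states. Thus (11) has the form (1) with at most $6NT$ states, which we pad to $n$. Multiplying $B_d$ by $\gamma$ multiplies each $\Theta$ by $\gamma$.

*Stability.* For any delay sequence in $[1,h]$,
$$(\Xi_jf)(\kappa)=\sum_{r=1}^{h+1}\theta_{j,r}(\kappa)f(\kappa-T+d_l+1-r),\qquad|\theta_{j,r}(\kappa)|\le1.$$
The lags here do not depend on $j$. After a bounded transient, $o=\gamma^6\sum_ic_i\Pi_i\Pi_io$ therefore expands into $(h+1)^6$ terms. Each term is an earlier value of $o$ multiplied by
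$$\gamma^6\sum_ic_i\,\delta_1(j_1(i))\,\delta_2(j_2(i))\,\delta_3(j_3(i)),$$
for some functions $\delta_l$ with values in $[-1,1]$. By multilinearity, this factor is at most $\Gamma^6\epsilon$ in modulus.

So $|o(\kappa)|$ is at most half the maximum of $|o|$ over a bounded past. All states are bounded combinations of finitely many recent values of $o$. Hence the system lies in $\mathcal S_n(\Gamma,h)$.

*Transitions.* Choose $d(\kappa)=d_l+1$ when $\kappa\equiv d_l\pmod L$. Leave the choice in $\{d_l,d_l+1\}$ free when $\kappa\equiv d_l+1\pmod L$, and take $d(\kappa)=d_l$ otherwise.

Then $\Theta$ sends a single pulse at a time $t\in L\mathbb Z$ to a single pulse at $t+d_l+2$. The sign is kept if $d(t+d_l+1)=d_l+1$ and reversed otherwise. Thus $\Xi_j$ moves the pulse to $t+T$, with a sign selected by $d(t+jL+d_l+1)$. Different indices $j$ and different stages use different instants. At unused free instants, take $d=d_l$.

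Start at time $1$ with $f_i(0)=y_i$ stored in the first input register of channel $i$, and everything else zero. After six stages,
$$f_i(6T)=g_i\,c^\top(g'\circ y)$$
for any prescribed $g,g'\in\mathcal G$. At time $6T+1$, only these new pulses remain in the state.

Take as block $i$ the first $L$ cells of the first input register of channel $i$. The window at time $2H$ defines a storage map $w[y]$. Under (10), the window at time $6T+2H$ is $w[g]$. Condition (2) completes the proof. ∎

*Proof of Theorem 4.* **Symmetric templates.** Put $C=\lceil6/\epsilon^2\rceil$, $N=CJ$ and $k=\lfloor J/(4\mathrm eC)^2\rfloor$. Choose all indices $j_l(i)$ independently and uniformly.

A monomial in $t\ge1$ distinct channels is constant on $\mathcal G$ only if, in each of the three positions, every index occurs an even number of times. Counting pairings bounds this probability by $(t/J)^{3t/2}$. The expected number of such monomials with $t\le k$ is at most
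$$\sum_{t=1}^k\big(\mathrm eC\sqrt{t/J}\big)^t\le\sum_{t\ge1}4^{-t}<1.$$
Fix indices for which there are none. Every polynomial of degree at most $k$ then has the same mean on all cosets of $\mathcal G$.

For uniform $s\in\{\pm1\}^N$, Hoeffding's inequality gives
$$\Pr\Big(\max_{g\in\mathcal G}|s^\top g|>\epsilon N\Big)\le2\cdot8^J\mathrm e^{-3J}<1.$$
Fix $s$ outside this event and take $c=s/N$. Every $y\in s\circ\mathcal G$ satisfies (10). By Lemma 7, $V(w[y])$ has a larger mean on $s\circ\mathcal G$ than on $\mathcal G$, so its degree in $y$ exceeds $k$. Lemma 4 gives $\dim\mathcal V\ge\binom nk$. The largest admissible $J$ has $k=\Theta(\sqrt n)$, which proves the second bound.

**Arbitrary templates.** Use the code of Lemma 2(b), and now fix $k$ with $2^{-k}\le\epsilon$. For $\tau=(r,\lambda)\in E^k\times\mathbb F^k$, put
$$\chi_\tau(z)=\chi\Big(\sum_i\lambda_iz(r_i)\Big).$$
A nonzero $z\in\mathcal Z$ vanishes on at most half of $E$. Averaging first over $\lambda$ gives
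$$0\le\mathbb E_\tau\chi_\tau(z)\le\epsilon\qquad(z\ne0). \tag{12}$$

Let $\mathcal Z_0=\ker\omega$ and fix $z_0\in\mathcal Z\setminus\mathcal Z_0$. We use two kinds of channels.

- *Active channels* are pairs $(\tau,\psi)$, where $\psi$ is a character of $\mathcal Z_0$. Their three indices are $\psi$, $\psi\chi_\tau|_{\mathcal Z_0}$ and one common symbol. Their weight in $c$ is $\chi_\tau(z_0)$ divided by the number of active channels.
- *Passive channels* are pairs $(\tau,\xi)$ with $\xi\in(\mathbb F^a)^k$. They have weight zero, and their indices are used by no other channel.

Expand $\delta_l(\psi)=\sum_{z\in\mathcal Z_0}\hat\delta_l(z)\psi(z)$ for $l=1,2$. Orthogonality, (12), Cauchy–Schwarz and Parseval's identity give
$$|c^\top g|=\Big|\sum_{z\in\mathcal Z_0}\hat\delta_1(z)\hat\delta_2(z)\,\mathbb E_\tau\chi_\tau(z_0+z)\Big|\le\epsilon\qquad(g\in\mathcal G).$$
Thus Lemma 7 applies.

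Consider any sign vector whose active entries are $\chi_\tau(z)$. If $z\in\mathcal Z_0$, it belongs to $\mathcal G$: take $\delta_1(\psi)=\delta_2(\psi)=\psi(z)$, give the common symbol the sign $+1$, and set the passive entries through their private indices. If $z\notin\mathcal Z_0$, it satisfies (10), with $g'$ obtained in this way from $z+z_0$.

For $\alpha,\beta\in\mathcal A^a$ and $t\in\{0,1\}$, define a sign vector as follows. Its passive entry $(\tau,\xi)$ is
$$\chi_\tau(tz_0)\,\chi\Big(\sum_i\lambda_i\,\xi_i\cdot\beta(r_i)\Big).$$
Its active entry $(\tau,\psi)$ copies the passive entry $(\tau,\xi)$ with $\xi_i=\alpha(r_i)$. That entry equals $\chi_\tau(\alpha\cdot\beta+tz_0)$. By Lemma 7, every certificate is larger at $t=1$ than at $t=0$ if $\omega(\alpha\cdot\beta)=1$, and smaller otherwise.

For each $\alpha$, change coordinates by subtracting from every active block the passive block it copies. The active blocks become zero, so the two windows depend only on $\beta$ and $t$. Let $V_\alpha\in\mathcal V$ certify the transformed system. Lemma 3 with $b=a$ gives $\dim\mathcal V\ge16^{a^2}$.

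Both $N$ and $J$ are $2^{O(a)}$, with a constant depending only on $k$. The largest admissible power of $16$ therefore satisfies $a=\Omega(\log n)$. This proves the first bound. ∎

**Remark 4.** The first bound of Theorem 4 also holds, with a smaller constant, if the basis functions are polynomials of fixed degree $r$ in the entries of $B$ and $B_d$. Expanding in those entries produces a template at most $(2n^2+1)^r$ times larger. The results do not cover nonlinear parameterizations, such as maxima of unknown quadratic forms, or bases adapted freely to each system.

## IV. Numerical examples

The values below follow from the theorems and involve no solver.

**Example 1.** Let $\Gamma=10$, so $q=11$. Table I bounds the number of LKF coefficients in a symmetric template covering $\mathcal S_n(10,\infty)$.

**Table I.** Bounds on $D_n^{\rm s}(10,\infty)$.

| Number of delays $m$ | Sufficient, for all $n$ | Necessary, for $n\ge8Hm^2$ |
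|---|---|---|
| $2$ to $99$ | $n^2+n$ | – |
| $484$ to $9999$ | $2\binom{n+3}4$ | $\binom n4$ |

For large $n$, the functional of [1] thus fails at $m=484$ on some system that tolerates all bounded delays and a tenfold gain increase. The dimensions needed for this conclusion are far beyond benchmark sizes.

**Example 2.** The second benchmark of [1] is
$$B=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad B_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.$$
The MAUBs tabulated there range from $22$ to $47$. The true MAUB is infinite.

Indeed, the system is triangular, and its first diagonal equation is a contraction. The second is $x(\kappa+1)=0.9x(\kappa)-0.1x(\kappa-d(\kappa))$, which preserves the bound $|x|\le1$. If $x(\kappa+1)=\pm1$, then $x(0)=\dots=x(\kappa)=\pm1$ and $x(\kappa-d(\kappa))=\mp1$. This is impossible for $\kappa\ge d_u$. Compactness gives a uniform contraction over $2d_u+1$ steps.

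For gains below one, both diagonal equations are contractions. Hence $(B,B_d/2)\in\mathcal S_2(2,\infty)$. For this pair, Theorem 1 certifies every interval with $m<4^p$ by a functional with $4p+2$ coefficients.

## V. Conclusion

For LKFs drawn from a fixed linear space and a fixed window, and for large $n$, a delay-independent margin $\Gamma\ge2$ makes the worst-case cost of $m$ delays $n^{\Theta(1+\log m/\log\Gamma)}$. The two-term functional (5) attains this order in the exponent. Under a margin on a finite delay range only, the cost is superpolynomial. Two questions remain open: the exact exponent for templates without symmetry, and whether the first bound of Theorem 4 can be raised to $2^{n^{\Omega(1)}}$.
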